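# Conditional mode prediction at the last observed curve under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimators of the conditional mode with a functional covariate are analysed at a fixed curve, whereas a forecast evaluates them at the last observed curve, which depends on the sample. We ask whether $\alpha$-mixing justifies this substitution. For $L^q$ distances with $q<\infty$, regular kernels and geometric mixing, it does: the forecast has the fixed-curve rate, with no entropy condition on the law of the curves. In contrast, the estimator can be consistent at every fixed curve while the forecast is inconsistent, if the kernel has a jump, if the distance is the supremum norm, or if the mixing is only polynomial.

## 1. Introduction

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. Write $f^x$ for the density of $Y_0$ given $X_0=x$, and $\theta(x)$ for its maximizer on a compact interval $S$. Given kernels $K,H$ and bandwidths $h_K,h_H$, put

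$$\widehat f^x(y)=\frac{\sum_{i=1}^nK(d(x,X_i)/h_K)\,H((y-Y_i)/h_H)}{h_H\sum_{i=1}^nK(d(x,X_i)/h_K)},$$

with $0/0=0$. Let $\widehat\theta(x)$ be any measurable maximizer of $\widehat f^x$ on $S$.

Dabo-Niang and Laksaci (2008) study the $L^p$ error of $\widehat\theta(x)$ at a fixed $x$, for $\alpha$-mixing data. They then take $Y_i=G(X_{i+1})$ and forecast by $\widehat\theta(X_{n+1})$. But $X_{n+1}$ is neither fixed nor independent of the sample. Our question is whether convergence at fixed curves carries over to this forecast.

The theory at a fixed curve is well developed: see Ferraty *et al.* (2005), Masry (2005), Ferraty and Vieu (2006) and, for recent work, Matsuoka and Torrent (2026). We know of two ways to reach a random curve. The first is uniform convergence in $x$, which requires entropy conditions (see Ferraty *et al.* 2010). The second is $\beta$-mixing, under which Krebs (2017) treats kernel estimators evaluated at an observed curve. In infinite dimension $\beta$-mixing is restrictive: it fails for a very simple autoregression (see Section 4, and Han and Wu (2019) for the role of dimension). The coupling that it provides has no analogue for $\alpha$-mixing sequences in a Hilbert space (Dehling 1983). On the negative side, Györfi *et al.* (1998) show that standard forecasts can fail for processes that are merely ergodic.

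We show that the answer depends on the geometry of $d$. In $L^q$, the distances from $X_{n+1}$ to the sample can be decoupled even when the curves cannot. Neither entropy conditions nor $\beta$-mixing are then needed. This breaks down in the supremum norm, and even after an arbitrarily small change of the $L^2$ norm. It also breaks down in $L^2$ for the discontinuous kernels of Dabo-Niang and Laksaci and, separately, under their polynomial mixing condition.

Section 2 lists the hypotheses. Section 3 states the two theorems and reduces them to lemmas. Section 4 returns to time series, and Section 5 proves the lemmas.

## 2. Notation and Assumptions

**Definition 1.** *For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. We write $\alpha(\ell)$ for this coefficient between $\sigma(X_i,Y_i:i\le0)$ and $\sigma(X_i,Y_i:i\ge\ell)$.*

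The letters $c,C$ denote positive constants that do not depend on $n$, $x$ or the bandwidths. Let $B(x,h)$ be the open ball, and set

$$\psi_x=EK(d(x,X_0)/h_K),\qquad m_n(x)=nh_H\psi_x.$$

(H1) $d(x,x')=\|Tx-Tx'\|_q$ for some map $T:\mathcal F\to L^q[0,1]$, with $1\le q<\infty$.

(H2) $\alpha(\ell)\le e^{-c\ell}$ for all $\ell\ge1$.

(H3) $0\le K\le1$, $K=0$ on $[1,\infty)$, and $t\mapsto K(t^{2/q})$ is Lipschitz on $[0,\infty)$.

(H4) $f^x(y)\le C$ and $|f^x(y)-f^{x'}(y')|\le C(d(x,x')^{b_1}+|y-y'|^{b_2})$, with $b_1,b_2>0$.

(H5) $f^x(\theta(x))-f^x(y)\ge c_0(x)|y-\theta(x)|^j$ on $S$, for some $j>0$ and some measurable $c_0:\mathcal F\to(0,1]$.

(H6) $H$ is a Lipschitz probability density supported in $[-1,1]$.

Condition (H1) covers the semi-metrics based on derivatives or on fixed projections. Condition (H3) allows every Lipschitz kernel when $q\le2$. When $q>2$ it also asks for some flatness at the origin, as in $K(t)=(1-t^q)_+$. Nothing is assumed about the law of $X_0$.

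For bounded measurable $g$, put

$$\Delta_i^g(x)=K(d(x,X_i)/h_K)g(Y_i)-E[K(d(x,X_0)/h_K)g(Y_0)],$$

$$\sigma_g^2(x)=\sum_{i\in\mathbb Z}|E\Delta_0^g(x)\Delta_i^g(x)|.$$

When we evaluate these functions at a random curve, the expectations are computed first.

Let $v_n(x)$ be the least $v\ge1$ such that $\sigma_1^2(x)\le v\psi_x$, and $\sigma_g^2(x)\le vh_H\psi_x$ for all $g=H((y-\cdot)/h_H)$, $y\in S$. This is the usual variance inflation at a *fixed* curve, and it is bounded for independent data. If $h_H\le1$ and $m_n(x)\ge1$, then $v_n(x)\le C\log n$. Indeed, each covariance is bounded both by $Ce^{-c|i|}$ and by $C\psi_x$ (respectively $Ch_H\psi_x$).

## 3. Main results

Define

$$R_n(x)=\min\left\{1,\ h_K^{b_1}+h_H^{b_2}+\sqrt{\frac{v_n(x)\log n}{m_n(x)}}+\frac{\log^4n}{m_n(x)}\right\}.$$

If $v_n$ is bounded and $m_n\ge\log^7n$, this has the familiar fixed-curve order $h_K^{b_1}+h_H^{b_2}+(\log n/m_n)^{1/2}$. (The stochastic term of Dabo-Niang and Laksaci contains no $h_H$. That comes from their condition (H7)(i), which no nonzero integrable $H$ satisfies.)

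**Theorem 1.** *Assume (H1)–(H6) and let $\lambda>0$. There is $C$ such that, for all $n\ge3$, $h_K>0$ and $0<h_H\le1$,*

$$P\Big(c_0(X_{n+1})\,|\widehat\theta(X_{n+1})-\theta(X_{n+1})|^j>CR_n(X_{n+1})\Big)\le n^{-\lambda}.$$

*In particular, the forecast is consistent whenever $h_K,h_H\to0$ and $m_n(X_0)/\log^4n\to\infty$ in probability. If $\inf c_0>0$, then for every $p\ge1$,*

$$\|\widehat\theta(X_{n+1})-\theta(X_{n+1})\|_p\le C_p\,\|R_n(X_0)^{1/j}\|_p.$$

**Proof.** Write $x=X_{n+1}$, and let $\epsilon$ be the sum of the last two terms in $R_n(x)$. Since $S$ is bounded, we need only treat the case where $\epsilon$ is below a small constant. Then $h_H\ge1/n$ and $\psi_x\ge1/n$.

Apply Lemma 3 below, with $t=C\log n$, to $g=1$ and to $g_y=H((y-\cdot)/h_H)/\|H\|_\infty$, for $y$ in a grid of $S$ with mesh $n^{-2}$. The sum $\sum_{i\le n}\Delta_i^{g_y}(x)$ is $Cn^2$-Lipschitz in $y$. Hence, outside an event of probability $n^{-\lambda}$,

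$$\frac1{n\psi_x}\Big|\sum_{i=1}^n\Delta_i^1(x)\Big|+\sup_{y\in S}\frac1{m_n(x)}\Big|\sum_{i=1}^n\Delta_i^{g_y}(x)\Big|\le C\epsilon\le\frac12.$$

Divide the numerator and denominator of $\widehat f^x(y)$ by $m_n(x)$. The denominator is then centred at $1$. By (H4) and (H6), the numerator is centred at $f^x(y)+O(h_K^{b_1}+h_H^{b_2})$. Therefore (H5) gives

$$c_0(x)|\widehat\theta(x)-\theta(x)|^j\le2\sup_S|\widehat f^x-f^x|\le C(h_K^{b_1}+h_H^{b_2}+\epsilon).$$

For the $L^p$ bound, take $\lambda=p/j$ and use $R_n\ge1/n$. ∎

The work lies in the next three lemmas.

**Lemma 1.** *Let $U_1,\dots,U_m,V$ take values in the unit ball of $L^q$, and let $\xi,\xi'$ take values in $[-1,1]$. Suppose that $(\xi,U_1,\dots,U_m)$ is $\mathcal A$-measurable and $(\xi',V)$ is $\mathcal B$-measurable. Let $E^\otimes$ be expectation under the product of their two laws. Then, with $C$ depending only on $q$,*

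$$\Big|(E-E^\otimes)\Big[\xi\xi'\prod_{l=1}^m\|U_l-V\|_q^q\Big]\Big|\le C^{m+1}\alpha(\mathcal A,\mathcal B)^{1/q}.$$

In Lemmas 2 and 3 we assume (H1)–(H3), $0\le g\le1$ and $n\ge3$. Put $A=\{x:\psi_x\ge1/n\}$ and $\Sigma_I=\sum_{i\in I}\Delta_i^g$. Let $X^*$ be a copy of $X_0$ independent of the data.

**Lemma 2.** *Let $I\subset\{1,\dots,n+1-\ell\}$ have at most $\ell$ elements, and let $\nu:\mathcal F\to[0,1]$ be measurable and zero outside $A$. For every even $p\ge\log n$,*

$$\|(\nu\Sigma_I)(X_{n+1})\|_p\le\|(\nu\Sigma_I)(X^*)\|_p+Cp.$$

**Lemma 3.** *For every $t\ge\log n$,*

$$P\Big(X_{n+1}\in A,\ \Big|\sum_{i=1}^n\Delta_i^g(X_{n+1})\Big|>C\big(\sigma_g(X_{n+1})\sqrt{nt}+t\log^3n\big)\Big)\le e^{-t}.$$

Our second theorem shows that none of (H1), (H2), (H3) can be dropped.

**Theorem 2.** *Let $H$ satisfy (H6), and consider any of the following situations.*

*(a) $\mathcal F=L^2[0,1]$. The kernel $K$ lies between two positive constants on $[0,1)$ and is zero elsewhere. The sequence $\alpha^*$ is positive and nonincreasing, but otherwise arbitrary.*

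*(b) $\mathcal F=C[0,1]$ with the supremum norm. Alternatively, for a given $\kappa\in(0,1]$, $\mathcal F$ is $L^2[0,1]$ with a suitable norm between $\|\cdot\|_2$ and $(1+\kappa)\|\cdot\|_2$. The kernel $K$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$. The sequence $\alpha^*$ is as in (a).*

*(c) $\mathcal F=L^2[0,1]$, $K(t)=(1-t^2)_+$, and $\alpha^*(\ell)=\ell^{-a}$ with $a>0$ arbitrary.*

*Then there are a stationary sequence $(X_i)$, responses $Y_i=G(X_{i+1})$ with $G$ Borel, and deterministic bandwidths $h_K,h_H\to0$ such that:*

1. *$\alpha(\ell)\le\alpha^*(\ell)$ for $\ell\ge2$, and (H4), (H5) hold with $\theta\equiv-2$;*
2. *for every $x$ in the support of $X_0$, we have $m_n(x)\ge n^{0.01}/\log n$ for large $n$, and $\widehat\theta(x)\to-2$ in every $L^p$, $p<\infty$;*
3. *$\limsup_nP(\widehat\theta(X_{n+1})>0)=1$.*

**Proof.** We may assume $\alpha^*(\ell)\le\ell^{-200}$ and, in (c), $a\ge200$. In (a) and (b), set $a=200$. Put

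$$M^2=80(a+2),\qquad\beta=\frac{M^2-1}{(M^2+1)^2},\qquad b(y)=\tfrac34(1-y^2)_+,$$

$$f(y)=\big(\tfrac12+\tfrac\beta4\big)b(y+2)+\big(\tfrac12-\tfrac\beta4\big)b(y-2),\qquad S=[-4,4].$$

Let $\omega=(\omega_{i,k})_{i\in\mathbb Z,k\ge1}$ be independent fair bits. Let $Y_i$ be the quantile of $f$ of order $\sum_k2^{-k}\omega_{i+1,k}$, and let $\varepsilon_i=\operatorname{sign}Y_i$.

An *$(n,\delta)$-layer* is a sequence $(W_i)$, jointly stationary with $\omega$, that takes finitely many values of norm at most $3$ in a finite-dimensional normed space. We require that, conditionally on $\omega$:

(L1) the law of $W_0$ depends only on $(\varepsilon_i)_{i<0}$;

(L2) for each $\ell\ge2$, the joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge\ell}$ differs on measurable rectangles by at most $\delta\mathbb 1_{\ell\le n}$ from a product of probability laws $\mu^-\otimes\mu^+$. Here $\mu^-$ depends only on $(\varepsilon_i)_{i\le0}$ and $\mu^+$ only on $(\varepsilon_i)_{i\ge1}$.

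**Lemma 4.** *Let $W^1,W^2,\dots$ be $(n_k,\delta_k)$-layers, independent given $\omega$. Then $(\omega_{i,\cdot},Y_i,W_i^1,W_i^2,\dots)_i$ has mixing coefficients $\alpha(\ell)\le3\sum_{k:n_k\ge\ell}\delta_k$ for $\ell\ge2$.*

Fix $k\ge1$ and finite-valued *labels* $\Lambda_i$ such that $(\Lambda_i,Y_i)$ is stationary and ergodic, with $\Lambda_0$ independent of $Y_0$. Consider an $(n,\delta)$-layer with $\delta\le2^{-k}\alpha^*(n)/3$, independent of the labels given $\omega$. Call it *misleading* if there are $\varrho\in[1,3]$ and $\eta>0$ such that, for arbitrary random $e_i\in[0,\eta]$, the weights

$$K_i(l,w)=\mathbb 1_{\Lambda_i=l}\,K\Big(\sqrt{\|w-W_i\|^2+e_i}\,\big/\varrho\Big)$$

have these two properties:

(P1) $EK_0(l,w)\ge n^{-0.99}$ for all values $l$ of $\Lambda_0$ and $w$ of $W_0$ that have positive probability;

(P2) with probability at least $1-1/k$, every maximizer on $S$ of $\sum_{i=1}^nK_i(\Lambda_{n+1},W_{n+1})H(k(y-Y_i))$ is positive.

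**Lemma 5.** *In cases (a) and (b), misleading layers exist for all large $n$. Their norm is Euclidean in (a), and lies between $1$ and $1+\kappa$ times a Euclidean norm in (b).*

**Lemma 6.** *In case (c), Euclidean misleading layers exist for all large $n$.*

We choose layers inductively, independent given $\omega$. At stage $k$, use the labels

$$\Lambda_i=(\omega_{i,1},\dots,\omega_{i,k},W_i^1,\dots,W_i^{k-1}),$$

which qualify by (L1) and Lemma 4. Take a misleading layer $W^k$ with parameters $n_k>\max(n_{k-1},e^k)$, $\varrho_k$ and $\eta_k$. In the $\ell^2$-sum of the spaces involved, set

$$X_i=(4r_k\omega_{i,k},\ r_kW_i^k)_{k\ge1}.$$

Here $r_k$ decreases to $0$ so fast that two conditions hold for each $k$. Points with different stage-$k$ labels are at distance at least $4r_k$. The coordinates after stage $k$ contribute at most $\eta_kr_k^2$ to any squared distance.

The $\ell^2$-sum is a separable Hilbert space, renormed in case (b). By the Banach–Mazur theorem it also embeds isometrically in $C[0,1]$. For $n_k\le n<n_{k+1}$, take $h_K=r_k\varrho_k$ and $h_H=1/k$.

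By construction $Y_i$ is a Borel function of $X_{i+1}$. By (L1) it is independent of $X_i$, so $f^x=f$. Together with Lemma 4, this proves assertion 1. Assertion 3 is (P2) at $n=n_k$.

For $x$ in the support, (P1) gives $\psi_x\ge n^{-0.99}$, and $h_H\ge1/\log n$. For $0\le g\le1$,

$$E\Big(\frac1{n\psi_x}\sum_{i=1}^n\Delta_i^g(x)\Big)^2\le\frac C{n\psi_x^2}\sum_{\ell\ge1}\min(\psi_x,\ell^{-200})\le\frac C{n\psi_x^{1.005}}\le Cn^{-0.005}.$$

The function $\widehat f^x$ is $C\log^2n$-Lipschitz. Chebyshev's inequality on a grid of mesh $\log^{-3}n$ therefore gives $\sup_S|\widehat f^x-f|\to0$ in probability. Assertion 2 follows, since $S$ is bounded. ∎

These counterexamples use specially constructed laws and bandwidths, and they fail along a subsequence. We do not determine the exact mixing threshold between the polynomial and geometric rates.

## 4. Application

Cut a continuous-time process into pieces $X_i(t)=Z_{i-1+t}$, $0\le t\le1$. Suppose that we want to predict $G(X_{n+2})$ after observing $X_1,\dots,X_{n+1}$. Theorem 1 bounds the distance from the forecast $\widehat\theta(X_{n+1})$ to the conditional mode of that quantity. Concatenating the curves of Theorem 2 shows that a theorem at fixed curves cannot do this by itself.

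For an example, let $X_{i+1}=\rho X_i+\epsilon_{i+1}$ be stationary in $L^2[0,1]$, with a scalar $0<|\rho|<1$. The innovations are i.i.d. centred Gaussian, with any covariance operator of infinite rank. Let $G$ be a continuous linear functional with $G(\epsilon_0)$ nondegenerate. Then (H4) holds, and (H5) holds with $j=2$.

For jointly Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov and Rozanov 1960). Hence $\alpha(\ell)\le\min(1/4,|\rho|^{\ell-1})$, and Theorem 1 applies. Yet the process is not $\beta$-mixing. The empirical correlation between the standardized Karhunen–Loève coordinates of $X_0$ and $X_\ell$ tends almost surely to $\rho^\ell\ne0$. So, at every lag, their joint law is singular with respect to the product law.

## 5. Appendix

**Proof of Lemma 1.** We use the inequality of Dehling and Philipp (1982). If $\Phi$ is $\mathcal A$-measurable, $\Psi$ is $\mathcal B$-measurable, and both lie in the unit ball of a separable Hilbert space, then

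$$|E\langle\Phi,\Psi\rangle-\langle E\Phi,E\Psi\rangle|\le C\alpha(\mathcal A,\mathcal B),\tag{1}$$

with $C$ absolute. The complex case follows by taking real and imaginary parts. We extend (1) by complex interpolation, an idea taken from Pisier (2010).

Let $\chi(t)=(|1-t|^q-1-|t|^q)/(1+|t|^q)$. Then $\chi(t)=\chi(1/t)$ and, for nonzero reals $u,v$,

$$|u-v|^q=|u|^q+|v|^q+|u|^q\chi(v/u)+|v|^q\chi(u/v).\tag{2}$$

The function $\chi$ is Lipschitz on $[-1,1]$ and vanishes at $0$. So the two functions $s\mapsto e^{-s/2}\chi(\pm e^s)$ and their derivatives are $O(e^{-|s|/2})$. They belong to the Sobolev space $H^1(\mathbb R)$, and hence have integrable Fourier transforms. Thus, for finite complex measures $\mu_0,\mu_1$,

$$\chi(t)=|t|^{1/2}\sum_{e=0,1}(\operatorname{sign}t)^e\int|t|^{i\tau}\mu_e(d\tau).\tag{3}$$

For $U,V$ in the unit ball of $L^q$, define

$$\pi(z)=\int_{\{UV\ne0\}}(\operatorname{sign}UV)^e\,|V/U|^{i\tau}\,|U|^{q(1+z)/2}\,|V|^{q(1-z)/2}.$$

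This function is continuous on the strip $|\operatorname{Re}z|\le1$ and analytic inside. By Hölder's inequality it is bounded by $1$. When $\operatorname{Re}z=0$, it is the inner product of two vectors in the unit ball of $L^2$, one depending on $U$ and the other on $V$.

Put $z_0=1-1/q$. By (2) and (3), $\|U-V\|_q^q-\|U\|_q^q-\|V\|_q^q$ is an integral of terms $\pi(\pm z_0)$ against a fixed finite measure. Expand the product in the lemma, and absorb the factors $\|U_l\|_q^q$ and $\|V\|_q^q$ into $\xi$ and $\xi'$. We obtain an integral, of total variation at most $C^m$, of quantities $F(z_0)$, where

$$F(z)=(E-E^\otimes)\Big[\xi\xi'\prod_l\pi_l(\pm z)\Big].$$

We have $|F|\le2$ on the strip. On $\operatorname{Re}z=0$ the product is an inner product of tensor products, so (1) gives $|F|\le C\alpha(\mathcal A,\mathcal B)$. The three lines theorem yields $|F(z_0)|\le C\alpha(\mathcal A,\mathcal B)^{1/q}$. ∎

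**Proof of Lemma 2.** We replace $K$ by a polynomial with controlled coefficients. Shalev-Shwartz *et al.* (2011) use this device in learning theory.

Let $C_0$ be a large constant. If $\ell\le C_0p$, the claim follows from $|\Sigma_I|\le\ell$. Otherwise put $D=\lfloor\ell/(C_0p)\rfloor\ge1$ and $h=h_K$.

By (H3), the even periodic function $\varphi\mapsto K(6|\sin(\varphi/2)|^{2/q})$ is Lipschitz. By Jackson's theorem it is uniformly within $C/D$ of a cosine polynomial of degree $D$, whose coefficients are therefore bounded. By the Chebyshev recurrence, $\cos l\varphi$ is a polynomial in $s=\sin^2(\varphi/2)$ whose absolute coefficients sum to at most $7^l$. We thus obtain a polynomial $P$ of degree at most $D$, with absolute coefficients summing to at most $C^D$, such that

$$|K(6s^{1/q})-P(s)|\le C/D\qquad(0\le s\le1).$$

Take a maximal $2h$-separated set $\{x_k\}$ in $A$. The balls $B(x_k,h)$ are disjoint and each has probability at least $1/n$, so there are at most $n$ of them. Partition $A$ into measurable cells $A_k\subset B(x_k,2h)$.

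For $x\in A_k$, only curves $X_i\in B(x_k,3h)$ can receive positive weight. Define $\widetilde\Sigma(x)$ from $\Sigma_I(x)$ by keeping the centring and replacing $K(d(x,X_i)/h)$ with

$$\mathbb 1_{B(x_k,3h)}(X_i)\ P\Big(2^{-q}\Big\|\frac{TX_i-Tx_k}{3h}-\frac{Tx-Tx_k}{3h}\Big\|_q^q\Big).$$

Then $|\widetilde\Sigma-\Sigma_I|\le C\ell/D\le CC_0p$ on $A$.

Now expand $\sum_k\mathbb 1_{A_k}(\nu\widetilde\Sigma)^p$ at $X_{n+1}$. Each term has the form treated in Lemma 1, with $m\le Dp$ and mixing coefficient at most $\alpha(\ell)$. The absolute coefficients sum to at most $n(\ell C^D)^p$. Since $p$ is even and $n^{1/p}\le e$,

$$\|(\nu\widetilde\Sigma)(X_{n+1})\|_p\le\|(\nu\widetilde\Sigma)(X^*)\|_p+\ell\,C_1^De^{-c\ell/(qp)},$$

where $C_1$ does not depend on $C_0$. For large $C_0$, the last term is at most $\ell e^{-c\ell/(2qp)}\le Cp$. ∎

**Proof of Lemma 3.** For fixed $x$ and a set $I$ of at most $n$ consecutive integers, Theorem 2 of Merlevède *et al.* (2009) gives, under (H2),

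$$P(|\Sigma_I(x)|\ge s)\le2\exp\Big(-\frac{cs^2}{|I|\sigma_g^2(x)+1+s\log^2n}\Big).$$

Choose an even $p\in[t,t+2]$. For $0\le r\le\log_2n$, put

$$I_r=\{i\ge1:2^r\le n+1-i<2^{r+1}\},\qquad Q_r(x)=\sigma_g(x)\sqrt{2^rp}+p\log^2n.$$

Integrating the tail bound gives $\|\Sigma_{I_r}(x)\|_p\le CQ_r(x)$. Lemma 2, with $\ell=2^r$ and $\nu=\mathbb 1_A\,p/Q_r$, then gives

$$\|(\mathbb 1_A\Sigma_{I_r}/Q_r)(X_{n+1})\|_p\le C.$$

By Markov's inequality, this ratio exceeds $e^2C$ in absolute value with probability at most $e^{-2p}$. There are at most $n\le e^p$ blocks, and $\sum_rQ_r\le C(\sigma_g\sqrt{nt}+t\log^3n)$. A union bound concludes. ∎

**Proof of Lemma 4.** Condition on $\omega$, and replace the joint law of each layer in turn by the product in (L2). Sections of rectangles are rectangles, so by Fubini's theorem the total error on a rectangle is at most $\delta=\sum_{k:n_k\ge\ell}\delta_k$. Approximation by cylinder sets covers infinitely many layers.

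After the replacement, the past involves $\omega$ only through its rows $i\le1$, and the future only through its rows $i\ge2$. Integrating over $\omega$ therefore gives a product probability law. The true joint law is within $\delta$ of it on rectangles, and the same holds for both marginals. Hence $\alpha(\ell)\le3\delta$. ∎

**Proof of Lemma 5.** Let $0<\rho\le1/(4n)$. Given $\omega$, let $(\xi_i)$ be a centred Gaussian sequence with unit variances and

$$\operatorname{Cov}(\xi_s,\xi_t)=\rho\,\varepsilon_s\mathbb 1_{t-s\le n}\qquad(s<t).$$

By diagonal dominance, its covariance operator is at least half the identity. The cross-covariance between past and future has norm at most $n\rho$.

Take $N$ conditionally independent copies $\xi^1,\dots,\xi^N$, with $N$ odd. Linear correlations between their past and their future are at most $2n\rho$, whatever $N$ is. By the Kolmogorov–Rozanov theorem recalled in Section 4,

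$$U_i=N^{-1/2}(\operatorname{sign}\xi_i^l)_{l\le N}$$

is an $(n,2n\rho)$-layer. Fix $\rho$ with $2n\rho\le2^{-k}\alpha^*(n)/3$.

Given $\omega$, the vector $U_0$ is uniform on the cube $\{\pm N^{-1/2}\}^N$. For $1\le i\le n$, the inner product $\langle U_i,U_{n+1}\rangle$ is an average of $N$ independent signs with mean $\frac2\pi\varepsilon_i\arcsin\rho$. So we can choose $N$ such that, with probability at least $1-1/(2k)$,

$$\operatorname{sign}\langle U_i,U_{n+1}\rangle=\varepsilon_i\qquad(1\le i\le n).\tag{4}$$

In case (a), take $W_i=U_i$, $\varrho=\sqrt2$ and $\eta=1/N$. Since $N$ is odd, inner products of cube points have modulus at least $1/N$.

In case (b), let $(\mathbf e_u)$ be an orthonormal basis indexed by the cube, and put $W_i=\mathbf e_{U_i}$. Use the norm

$$\|z\|=\max\Big\{\|z\|_2,\ \frac{1+\kappa}{\sqrt2}\max_{\langle u,u'\rangle<0}|z_u-z_{u'}|\Big\},$$

which lies between $\|z\|_2$ and $(1+\kappa)\|z\|_2$. The distance $\|\mathbf e_u-\mathbf e_{u'}\|$ equals $\sqrt2(1+\kappa)$ if $\langle u,u'\rangle<0$, and is at most $\sqrt2$ otherwise. Take $\varrho=\sqrt2(1+\kappa)$ and $\eta=\kappa$.

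In both cases, the weight between points with equal labels is zero if their cube points have negative inner product. Otherwise it is at least some $c>0$ that does not depend on $n$. Thus $EK_0(l,w)\ge cP(\Lambda_0=l)/2$, which gives (P1) for large $n$.

By ergodicity, with probability tending to one, every label of positive probability occurs at some $i\le n$ with $\varepsilon_i=1$. On this event and (4), some weight is positive, and all responses with positive weight lie in $[1,3]$. This gives (P2). ∎

**Proof of Lemma 6.** We hide the signs $\varepsilon_s$ in oscillations of a Gaussian density. Related hidden-direction distributions appear in Diakonikolas *et al.* (2017) and Bruna *et al.* (2021).

*Step 1: construction.* Put $N=\lceil n^{7/4}\rceil$, $u=\sqrt{(\log n)/10}$ and $\tau=Mu$, so that $\tau^2=8(a+2)\log n$. For $w,z\in\mathbb R^N$, let

$$\gamma(w,z)=\langle w,z\rangle/\sqrt N,\qquad L_s(w,z)=1-\varepsilon_s\cos\big(\tau(\gamma(w,z)-u)\big).$$

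Draw new independent standard Gaussian vectors $w_s$. Given these and $\omega$, draw the $z_t$ independently, with density proportional to $\prod_{s=t-n}^{t-1}L_s(w_s,\cdot)$ with respect to the standard Gaussian law. Independently of all this, declare each time a *sender* with probability $1/(2k)$, and a *receiver* otherwise. Also draw independent indices $J_t$, uniform on $\{1,\dots,n^2\}$.

Let $\bar w_t=w_t/\sqrt N$ and $\bar z_t=z_t/\sqrt N$. Replace either by a fixed unit vector if its squared length is outside $[1/2,2]$. In $\mathbb R^N\oplus\mathbb R^{n^2}$, set

$$W_t=\begin{cases}\big(\bar w_t,\sqrt{2-|\bar w_t|^2}\,\mathbf e_{J_t}\big)&\text{for a sender},\\ \big(\bar z_t,\sqrt{7-|\bar z_t|^2}\,\mathbf e_{J_t}\big)&\text{for a receiver},\end{cases}$$

rounded to a finite set with error at most $n^{-3}$. Take $\varrho^2=9-2u/\sqrt N$ and $\eta=n^{-3}$. Stationarity and (L1) hold by construction.

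*Step 2: a Gaussian estimate.* Fix the signs. Let $E_0$ denote expectation when all vectors $w_s,z_t$ are independent standard Gaussian. Let $L$ be a product of factors $L_s(w_s,z_t)$ over distinct pairs $(s,t)$, involving at most $3n$ vectors $w_s$ and $n$ vectors $z_t$. We claim that, for large $n$,

$$E_0\big|E_0(L\mid w)-1\big|\le\zeta:=13n^{-2a-2}.\tag{5}$$

Expand $L$ in the exponentials $\exp(i\tau\sum_{s,t}A_{st}\gamma(w_s,z_t))$, where $A\in\{-1,0,1\}^{3n\times n}$. The coefficients have modulus at most $1$, and the coefficient of $A=0$ is $1$. Integrating such an exponential over $z$ gives

$$\exp\Big(-\frac{\tau^2}{2N}\sum_t\Big|\sum_sA_{st}w_s\Big|^2\Big).$$

If $s_l$ are the singular values of $A$, the mean of this over $w$ is

$$\prod_l(1+\tau^2s_l^2/N)^{-N/2}\le\exp\Big(-\frac14\sum_l\min(\tau^2s_l^2,N)\Big).\tag{6}$$

The nonzero matrices with $\tau^2s_l^2\le N$ for all $l$ contribute at most

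$$(1+2e^{-\tau^2/4})^{3n^2}-1\le12n^{-2a-2}.$$

For any other nonzero $A$, let $A'$ be the part of its singular value decomposition with $\tau^2s_l^2>N$. It has rank at most $r=\lceil3n^2\tau^2/N\rceil$ and Frobenius norm at most $2n$. The right side of (6) is at most $\exp(-N/4-\tau^2\|A-A'\|_F^2/4)$.

Such matrices $A'$ have a Frobenius $1$-net of size $\exp(Cnr\log n)=e^{o(N)}$. To obtain it, factor $A'$ through $\mathbb R^r$ with entries bounded by $2n$, and round the entries to multiples of $n^{-5}$. For a nearest net point $A''$, we have $\|A-A'\|_F^2\ge\frac12\|A-A''\|_F^2-1$. For each fixed $A''$,

$$\sum_Ae^{-\tau^2\|A-A''\|_F^2/8}\le(1+2e^{-\tau^2/32})^{3n^2}\le2,$$

because at most one of $-1,0,1$ is at distance less than $1/2$ from a given entry. These matrices therefore contribute at most $e^{-N/4+o(N)}$ in total, which proves (5).

*Step 3: property (L2).* Condition on $\omega$. For $\ell>n$, the law is exactly a product of the required kind. For $\ell\le n$, put

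$$V=(w_{1-n},\dots,w_0),\qquad V^+=(w_1,\dots,w_n,z_1,\dots,z_n).$$

The past is generated from $V$ and $(\varepsilon_i)_{i\le0}$. The future is generated from $V^+$ and $(\varepsilon_i)_{i\ge1}$, with independent extra randomness. So it suffices to test functions $\xi(V)$ and $\xi'(V^+)$ with values in $[0,1]$.

Write $\prod_{t=1}^n\prod_{s=t-n}^{t-1}L_s(w_s,z_t)=L^-L^+$, where $L^-$ collects the factors with $s\le0$. The density of $(V,V^+)$ is $L^-L^+/E_0(L^-L^+\mid w)$. By (5), it is within $\zeta$ of $L^-L^+$ in $L^1$.

Let $\widetilde L^-$ be $L^-$ with $V$ replaced by an independent copy $\widetilde V$. The Cauchy–Schwarz inequality in $V^+$, with weight $L^+$, gives

$$\big|E_0[\xi\xi'(L^--1)L^+]\big|^2\le E_0L^+\cdot E_0\big[\xi(V)\xi(\widetilde V)L^+(L^--1)(\widetilde L^--1)\big]\le4\zeta(1+\zeta).$$

For the last inequality, expand into four products, condition on all the $w$-vectors, and apply (5). The four constants $\pm1$ cancel.

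Finally, $L^+/E_0L^+$ is a probability density for $V^+$ that depends only on $(\varepsilon_i)_{i\ge1}$, and it is within $\zeta$ of $L^+$ in $L^1$. So (L2) holds with $\delta=5\sqrt\zeta$. This is at most $2^{-k}n^{-a}/3$ for large $n$.

*Step 4: property (P1).* Consider two points with equal labels and different indices $J$. Before rounding, their squared distance is at most $8$ for two senders and at least $10$ for two receivers. For a sender $s$ whose vector was not replaced and a receiver with vector $\bar z$, the weight is

$$\frac2{\varrho^2\sqrt N}\big(\langle w_s,\bar z\rangle-u\big)_++O(n^{-3}).\tag{7}$$

If the query point is of sender type, its mean weight is therefore bounded below independently of $n$. If it is of receiver type, $\langle w_0,\bar z\rangle$ is Gaussian with variance at least $1/2$. It exceeds $u+1$ with probability at least $n^{-1/10-o(1)}$, while replacement has probability at most $e^{-cN}$. The mean weight is then at least $n^{-7/8-1/10-o(1)}\ge n^{-0.99}$.

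*Step 5: property (P2).* Put $\gamma_s=\gamma(w_s,z_{n+1})$. Condition on $\omega$, the labels and the types. By (5), the law of $(w_1,\dots,w_n,z_{n+1})$ is within $\zeta$, in total variation, of the measure with density $\prod_{s=1}^nL_s(w_s,z_{n+1})$.

Restrict this measure to $|v-1|\le n^{-1/2}$, where $v=|z_{n+1}|^2/N$. This set has Gaussian probability $1-o(1)$. For fixed $z_{n+1}$, the measure is a product over $s$, and each factor has mass $1+O(e^{-\tau^2/4})=1+o(1/n)$. So, up to an error $o(1)$ in total variation, $|v-1|\le n^{-1/2}$ and the $\gamma_s$ are conditionally independent. Their densities are proportional to

$$\big(1-\varepsilon_s\cos(\tau(\gamma-u))\big)e^{-\gamma^2/(2v)}.$$

Put $\mu_n=e^{-u^2/2}/(u^2\sqrt{2\pi})=n^{-1/20+o(1)}$. The substitution $\gamma=u+t/u$ and dominated convergence show that the conditional mean of $(\gamma_s-u)_+$ is

$$\mu_n\Big(\int_0^\infty te^{-t}(1-\varepsilon_s\cos Mt)\,dt+o(1)\Big)=\mu_n(1+\beta\varepsilon_s+o(1)).$$

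The conditional variances are bounded, and $n\mu_n^2\to\infty$. Chebyshev's inequality and the ergodic theorem therefore give, for each label $l$ and each bounded $g$,

$$\frac1{n\mu_n}\sum_{s=1}^n\mathbb 1_{\{\Lambda_s=l,\ s\text{ a sender}\}}(\gamma_s-u)_+\,g(Y_s)\ \xrightarrow{P}\ \frac{P(\Lambda_0=l)}{2k}\,E[(1+\beta\varepsilon_0)g(Y_0)].\tag{8}$$

With probability $1-1/(2k)-o(1)$, time $n+1$ is a receiver, $J_{n+1}$ differs from $J_1,\dots,J_n$, and none of $\bar w_1,\dots,\bar w_n,\bar z_{n+1}$ was replaced. On this event, (7) and (8) show that the normalized weighted sum in (P2) converges to a positive multiple of

$$(1-\beta)\big(\tfrac12+\tfrac\beta4\big)b_k(y+2)+(1+\beta)\big(\tfrac12-\tfrac\beta4\big)b_k(y-2),$$

where $b_k=b*kH(k\,\cdot)$. The convergence is in probability, and it is uniform on $S$ by equicontinuity, since $k$ is fixed. The two terms are supported in $[-4,0]$ and $[0,4]$, and the second coefficient exceeds the first by $\beta/2$. This proves (P2). ∎

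## References

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proc. STOC 2021*.

Dabo-Niang, S. and Laksaci, A. (2008). Conditional mode regression: Application to functional time series prediction. arXiv:0812.4882.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* 62.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS 2017*.

Ferraty, F., Laksaci, A. and Vieu, P. (2005). Functional time series prediction via conditional mode estimation. *C. R. Math. Acad. Sci. Paris* 340.

Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference* 140.

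Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.

Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44.

Han, F. and Wu, W. B. (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Krebs, J. T. N. (2017). A large deviation inequality for β-mixing time series and its applications to the functional kernel regression model. arXiv:1701.05380.

Masry, E. (2005). Nonparametric regression estimation for dependent functional data: asymptotic normality. *Stochastic Process. Appl.* 115.

Matsuoka, D. H. and Torrent, H. S. (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.

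Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, IMS Collections 5.

Pisier, G. (2010). Complex interpolation between Hilbert, Banach and operator spaces. *Mem. Amer. Math. Soc.* 208.

Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.
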